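# Limits of Avoiding Chatter in Co-Learning with a Multi-Cue Rescorla-Wagner Human

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Young, Yao and Zhang showed that a robot can reach permanent agreement with a Rescorla-Wagner human who responds to one cue. We determine how far this guarantee extends when cues can appear together, assuming that the human's update is noise-free and does not overshoot. It extends to two cues and fails for three. If the seven combinations of three cues are drawn independently with fixed positive probabilities, every robot almost surely mismatches infinitely often, for all but countably many learning rates in (0, 1/3]. With many cues, co-learning can be as hard as guessing. For every ε > 0 we construct a finite set of cues, a learning rate and an adaptive schedule under which every robot has long-run mismatch rate at least 1/2 − ε. This holds even if the robot knows the learning rate exactly and the random initial state to any fixed accuracy. Tossing a coin achieves 1/2, so the constant is optimal.**

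## I. Introduction

A robot that predicts a person's action also trains that person, and their corrections can defeat each other forever. Young, Yao and Zhang [1] studied this effect, called *chatter*, with the Rescorla-Wagner model [2] for the human. They showed that their Dual Expert Algorithm can chatter, and that a modified algorithm, HADEA, reaches permanent agreement for every learning rate and initial state.

The human in [1] responds to a single cue, the arrival of the robot. The Rescorla-Wagner model was designed for several cues that share one prediction error, such as the robot's speed, its lights and its position in a corridor. It is natural to expect that a good enough algorithm would handle this case too. There are only finitely many situations, and against a human who does not learn, a lookup table makes at most one mismatch in each.

The closest lower bounds we know concern predictors that do not act on the system. Fan and Tarraf [3] give conditions under which every observer of a linear system with finitely many inputs and quantized outputs errs infinitely often. Block, Simchowitz and Tedrake [4] prove a linear lower bound for piecewise affine prediction, using the classical binary search against thresholds [5], which needs real-valued inputs. Neither result covers co-learning. Here the inputs are binary and every prediction moves the human's state, so the robot can use deliberate mismatches to steer the human away from states that are hard to predict.

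This paper makes two contributions. (1) We show that permanent agreement can be guaranteed with two cues and cannot be guaranteed with three, even in a random environment. With three cues, an adaptive schedule forces Ω(√T) mismatches in T interactions, for almost every learning rate in a given interval [g, 1/3]. (2) With sufficiently many cues and a suitable known learning rate, we construct an adaptive schedule under which no robot beats a coin by more than ε. All the lower bounds allow randomization, unlimited memory and unlimited computation.

Three ideas come from earlier work. Lemma 3.2 uses the overexpectation effect of conditioning [6]. Section IV stores information in ratios of shrinking quantities, as Kruglikov and Rypdal [7] do in their piecewise affine contraction with positive entropy. It absorbs comparison errors through a redundant expansion, as in robust analog-to-digital conversion [8].

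## II. Problem Setup

### A. Human Learning Model

There are $d$ cues. The human holds a weight $V_t(i)$ for each cue, with $V_0\in[-1,1]^d$. At interaction $t=0,1,\dots$ a nonempty set $S_t$ of cues is presented, which we call the *situation*. Write $V_t(S)=\sum_{i\in S}V_t(i)$.

The human's action is $A_t=1$ if $V_t(S_t)\ge0$ and $A_t=-1$ otherwise. Accordingly, the sign of zero is taken to be $1$. After the robot's action $\lambda_t\in\{-1,1\}$, the weights become

$$V_{t+1}(i)=\begin{cases}V_t(i)+\gamma\,(\lambda_t-V_t(S_t)) & i\in S_t,\\ V_t(i)& i\notin S_t,\end{cases}\tag{1}$$

where $\gamma\in(0,1)$ is the learning rate. For $d=1$ this is the model of [1]. We always require $\gamma|S_t|\le1$, so that the summed expectation does not overshoot $\lambda_t$.

The linear part of (1) is symmetric with eigenvalues in $[0,1]$. Hence, for a fixed $\gamma$, applying the same situations and robot actions to two states never increases their Euclidean distance. Also $\|V_{t+1}\|\le\|V_t\|+1$.

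### B. Robots and Schedules

The *history* is the list of past situations and past actions of both parties. A *robot* is any measurable rule that chooses $\lambda_t$ from the history, the situation $S_t$ and a private random seed. An *adaptive schedule* is a deterministic rule that chooses $S_t$ from the history. It observes neither the weights nor the seed.

### C. Chatter Definition

A *mismatch* is an interaction with $\lambda_t\ne A_t$. Let $M_T$ be the number of mismatches in the first $T$ interactions.

*Definition 2.1:* The system *settles* if $M_T$ is bounded. Otherwise it has *persistent chatter*.

Persistent chatter is broader than the period-two cycle called chatter in [1]. The proofs for HADEA in [1] establish settling, and this is the guarantee whose limits we study.

We will use one observation several times. Once the seed and the schedule are fixed, the set of mismatch times determines the history. Indeed, the past determines $S_t$ and $\lambda_t$, and knowing whether $t$ is a mismatch then determines $A_t$.

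## III. Chatter Analysis

We first show that two cues can be handled by a constant action.

*Theorem 3.1:* For $d=2$, the robot $\lambda_t\equiv1$ makes at most $3\lceil1/\gamma\rceil$ mismatches, for every initial state and every sequence of situations.

*Proof:* Write the weights as $(a,b)$. Situation $\{1\}$ sends $a$ to $(1-\gamma)a+\gamma$, and $\{1,2\}$ sends $a$ to $(1-\gamma)a+\gamma(1-b)$. The rules for $b$ are symmetric. Thus the square $[-1,2]^2$ and the set $G=\{a\ge0,\ b\le1\}$ are invariant.

Situation $\{1\}$ sends $a+b$ to $(1-\gamma)(a+b)+\gamma(1+b)$, and $\{1,2\}$ sends it to $(1-2\gamma)(a+b)+2\gamma$. So a nonnegative sum stays nonnegative, and a negative sum never decreases. Each mismatch on $\{1,2\}$ raises the sum by at least $2\gamma$. There are therefore at most $\lceil1/\gamma\rceil$ of them.

Mismatches on $\{1\}$ occur only before the state enters $G$. Until then $a\le1$, because $\{1,2\}$ sends $a$ to at most $2\gamma\le1$ if $a<0$, and to at most $(1-\gamma)a$ if $b>1$.

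Consider $\Phi=\max(b-1,0)-a$, which is initially at most $1$. It does not increase while the state stays outside $G$. This is immediate for single cues, and for $\{1,2\}$ when $a+b\le1$. When $a+b>1$, the new sum is at least $1$, so a new state outside $G$ has $b>1$ and $\Phi$ is unchanged.

A mismatch on $\{1\}$ requires $\Phi>0$ and lowers $\Phi$ by at least $\gamma$. Hence there are at most $\lceil1/\gamma\rceil$ of them, and the same holds for $\{2\}$. □

For the rest of this section let $d=3$ and $\gamma\in I=[g,1/3]$, where $0<g<1/3$. To *rehearse* a cue is to present it alone repeatedly. In the absence of mismatches, each presentation preserves the sign $\sigma$ of its weight and multiplies the distance from the weight to $\sigma$ by $1-\gamma$.

With three cues, even complete agreement can reverse a sign.

*Lemma 3.2:* Suppose all three weights are within $1/16$ of $1$, and let $r=\lceil3/g\rceil$. Repeat the following $r$ times: present $\{1,2,3\}$, then rehearse cues 1 and 2 for $r$ interactions each. As long as no mismatch has occurred, every human action is $1$. If none occurs, the final weights are within $1/4$ of $1,1,-1$ respectively.

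*Proof:* Write the weights as $(a,b,c)$. We show that each repetition starts with $a,b$ within $1/16$ of $1$ and $|c|\le9/8$.

Put $e=a+b-2$, so that $|e|\le1/8$. The sum $2+e+c$ is positive, and the triple adds $-\gamma(1+e+c)$ to each weight. This has modulus at most $3/4$, so $a$ and $b$ remain within $13/16$ of $1$. Rehearsal restores them, since $(1-\gamma)^r<1/16$.

The weight $c$ becomes $(1-\gamma)c+\gamma(-1-e)$. So $|c|\le9/8$ persists, and after $r$ repetitions $|c+1|\le1/8+2(1-\gamma)^r\le1/4$. □

Next we compare $\gamma$ with a chosen threshold, using the maps

$$f(s)=(1-2\gamma)s,\qquad h(s)=(1-\gamma)s+1.$$

*Lemma 3.3:* Let $\theta\in I$, $\varepsilon\in(0,1)$ and $n=\lceil g^{-1}\ln(8/(g\varepsilon))\rceil$. There is a word of length $n$ in $f,h$ with the following property. For every $\gamma\in I$ and every starting point in $[0,1/\gamma]$, its result is at most $1-\varepsilon/4$ if $\gamma\ge\theta+\varepsilon$, and at least $1+\varepsilon/4$ if $\gamma\le\theta-\varepsilon$.

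*Proof:* At $\gamma=\theta$, the images of $[0,1/\theta]$ under $f$ and $h$ are $[0,1/\theta-2]$ and $[1,1/\theta]$. Since $\theta\le1/3$, they cover $[0,1/\theta]$ and the first contains $1$. Taking $n$ successive preimages gives a word whose last map is $f$ and which sends some point of $[0,1/\theta]$ to $1$.

Let $F(\gamma)$ be the result of this word started from $0$. Changing the starting point within $[0,1/\gamma]$ changes the result by at most $(1-g)^n/g\le\varepsilon/8$. In particular, $|F(\theta)-1|\le\varepsilon/8$.

The function $F$ is a sum of terms $(1-\gamma)^i(1-2\gamma)^j$ with $j\ge1$. Hence $F'\le-F\le0$, and the slope is at most $-1/2$ wherever $F\ge1/2$. It follows that $F(\gamma)\ge1+3\varepsilon/8$ for $\gamma\le\theta-\varepsilon$, and $F(\gamma)\le1-3\varepsilon/8$ for $\gamma\ge\theta+\varepsilon$. Allowing $\varepsilon/8$ for the starting point finishes the proof. □

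*Lemma 3.4:* Fix a sign vector $\sigma$, a bound $B\ge1$, and $\theta,\varepsilon$ as above. There is a sequence of situations, called a *test*, of length at most

$$C_g+\big(3\ln B+5\ln(1/\varepsilon)\big)/g,\tag{2}$$

where $C_g$ depends only on $g$, with the following property. Consider all humans with $\gamma\in I$ whose weights have signs $\sigma$ and norm at most $B$. As long as no mismatch has occurred, they all take the same actions before the last interaction. At the last interaction, those with $\gamma\ge\theta+\varepsilon$ take one action and those with $\gamma\le\theta-\varepsilon$ take the other.

*Proof:* Rehearse each cue $\lceil g^{-1}\ln(16B)\rceil$ times, which brings each weight within $1/16$ of its sign. If all signs agree, apply Lemma 3.2 or its negative. All sums tested from now on are nonzero, so by symmetry we may assume that the signs are $(1,-1,-1)$.

Put $\eta=g\varepsilon/16$ and rehearse each cue $\lceil g^{-1}\ln(1/\eta)\rceil$ more times. Compare the true state with an ideal state that now equals $(1,-1,-1)$ and receives the same inputs. Their distance stays at most $\sqrt3\eta$, so signed sums of their weights differ by at most $3\eta$.

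Present $\{2,3\}$. The action is $-1$, and the ideal state becomes $(1,-1+\gamma,-1+\gamma)$. Let $u=V(1)+V(2)$ and $v=V(1)-V(2)$. Both states satisfy $0<u<1<v$, which implies $V(1)>0>V(2)$. Two moves preserve these inequalities:

- Presenting $\{1,2\}$ gives action $1$, sends $u$ to $(1-2\gamma)u+2\gamma$, and fixes $v$.
- Presenting $\{1\}$ and then $\{2\}$ gives actions $1,-1$, sends $u$ to $(1-\gamma)u$, and sends $v$ to $(1-\gamma)v+2\gamma$.

In the coordinate $s=(1-u)/\gamma$, these moves are $f$ and $h$. Perform the word of Lemma 3.3 and then present $\{1,2,3\}$. The ideal sum is $u-1+\gamma=\gamma(1-s)$. If $|\gamma-\theta|\ge\varepsilon$, it has the sign of $\gamma-\theta$ and modulus at least $g\varepsilon/4>3\eta$. The true sum therefore has the same sign. Adding the lengths gives (2). □

A random environment runs these tests by chance, which is enough to prevent settling.

*Theorem 3.5:* Let $d=3$, and let the situations be independent and identically distributed, with all seven having positive probability. For every robot and every $V_0$, persistent chatter occurs almost surely for all but countably many $\gamma\in(0,1/3]$.

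*Proof:* Run all learning rates with the same seed and situations. For a finite set $X$, let $E(\gamma,X)$ be the event that $X$ is the set of mismatch times at rate $\gamma$. We claim that $E=E(\gamma,X)\cap E(\gamma',X)$ has probability zero whenever $\gamma<\gamma'$.

Let $\pi$ be the smallest probability of a situation. The sequence $\{1\},\{2\},\{3\}$ has linear part $(1-\gamma)\mathrm{Id}$, so

$$\mathbb E\|V_{t+3}\|\le(1-\pi^3\gamma)\,\mathbb E\|V_t\|+3.$$

Thus the expected norms of both states are bounded. By Fatou's lemma, almost surely some integer $B$ bounds both norms at infinitely many times.

On $E$ the two histories coincide. Consider a time $t$ beyond $X$ at which both norms are at most $B$. If the states differ in the sign of a cue, presenting that cue rules out $E$. Otherwise $E$ is ruled out by the test with $g=\gamma$, $\theta=(\gamma+\gamma')/2$ and $\varepsilon=(\gamma'-\gamma)/2$.

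So the probability of $E$, given the seed and the situations before $t$, is at most $1-\pi^{L}$, where $L$ depends only on $B,\gamma,\gamma'$. By Lévy's zero-one law, this conditional probability tends to $1$ almost surely on $E$. The claim follows.

For each $X$, only countably many of the events $E(\gamma,X)$ can therefore have positive probability. There are countably many $X$. □

Some exceptions are necessary, since a robot that guesses $\gamma$ and $V_0$ exactly never mismatches. Running the tests on purpose gives a quantitative bound.

*Theorem 3.6:* Let $d=3$ and fix $g$ and $V_0$. There is an adaptive schedule such that, for every robot and almost every $\gamma\in[g,1/3]$, almost surely

$$\liminf_{T\to\infty}M_T/\sqrt{gT}\ \ge\ 1/6.$$

*Proof:* The schedule runs in blocks $j=1,2,\dots$, and a mismatch ends the current block. Block $j$ first presents each cue alone, which reveals the signs. Let $t$ be the time at this point, and let $\Gamma_j\subseteq I$ be the set of rates consistent with the history. The block then runs the test with $B=t+2$, $\varepsilon=17^{-j}$, and $\theta$ a median of $\Gamma_j$ for Lebesgue measure.

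Fix the seed and draw $\gamma$ uniformly from $I$. By Lemma 3.4, a block depends on $\gamma$ through at most four human actions. So at most $16^j$ histories are possible when test $j$ starts. The probability that it starts with $|\Gamma_j|<j17^{-j}$ is at most $j(16/17)^j/|I|$. By the Borel-Cantelli lemma, this happens only finitely often.

Given the history, $\gamma$ is uniform on $\Gamma_j$. If $|\Gamma_j|\ge j17^{-j}$, the robot either mismatches before the last interaction of the test, or mismatches there with conditional probability at least $1/2-1/j$. By the strong law for bounded martingale differences, the first $n$ blocks almost surely contain at least $(1/2-o(1))n$ mismatches.

By (2) and induction, the first $n$ blocks have total length $O(n^2)$. Substituting this back into (2) bounds their length by $(\tfrac52\ln17+o(1))n^2/g$. Since $\tfrac52\ln17<9$, the stated inequality holds. Fubini's theorem exchanges the roles of the seed and $\gamma$. □

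## IV. A Schedule That Forces Guessing

In this section the robot knows the learning rate. We take $\gamma=1/k$, where $k$ is a large power of two, and call $V(i)/\gamma$ the *level* of cue $i$. Presenting $S$ adds $\lambda-V(S)$ to every level in $S$.

The schedule will make the human compare tiny unknown quantities in almost every interaction. For this it must cancel the much larger effects of the robot's actions exactly, whatever those actions are. We first build a service that lends cues with exact levels at a small average cost.

*Lemma 4.1:* Fix an integer $B\ge1$. For every sufficiently large power of two $k$ and every $L$, there is a $d$ for which the following service can be run against every robot. Assume that at most $L$ cues are ever on loan at once, and that cues not initially on loan start at weight zero. On request, the service lends a cue whose level is any prescribed integer in $[-B,B]$. Cues may be returned with arbitrary unknown weights. The service never presents a cue on loan, and it uses at most $2n+O(1)$ interactions for $n$ loans.

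*Proof:* We describe three operations and then combine them.

*Erasing.* Identify $k^2$ returned cues with the plane over the field with $k$ elements. Present all $k^2+k$ lines, one parallel class at a time. The linear part of class $H$ is $\mathrm{Id}-\Pi_H$, where $\Pi_H$ averages along its lines. Each such factor kills constant vectors. On vectors of mean zero, $\Pi_H\Pi_{H'}=0$ for $H\ne H'$ and $\sum_H\Pi_H=\mathrm{Id}$. Hence the product of all the factors is zero. The resulting levels depend only on the robot's $k^2+k$ actions, so they are known and lie in a finite set.

*Refreshing.* Presenting $k$ cues of equal level sets all their levels to $\lambda$.

*Producing.* We claim that there is an integer $N$, depending only on $B$, with the following property. From $Nk$ cues at a common level $\pm1$, at most $N$ interactions produce $k$ cues at any prescribed integer level $m\in[-B,B]$. By symmetry, let the common level be $1$.

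Consider a game on finite sets $P$ of dyadic rationals, starting from $\{1\}$. We choose positive dyadic numbers $\mu_a$, for $a\in P$, with sum at most $1$, and put $z=\sum_a\mu_a a$. The opponent chooses $\lambda=\pm1$, and $P$ becomes $P\cup(P+\lambda-z)$. We can force $m\in P$ in a bounded number of moves, as follows. Put $M=2B+6$.

1. Small coefficients give $|z|\le1/2$ and increase the diameter of $P$ by at least $1/2$. Repeat until some $a^*\in P$ has $|a^*|\ge2M+6$.
2. Take $\mu_{a^*}=1/2$ and the other coefficients small, so that $|z-a^*/2|\le1$. The new element $1+\lambda-z$ has modulus at least $M$ and sign opposite to $a^*$.
3. Now every integer $z$ with $|z|\le B+2$ is available. Indeed, choose coefficients of total at most $1/2$ whose weighted sum lies in $(z-1/2,z)$, and add the deficit to $\mu_1$.
4. Two moves with $z=0$ put three consecutive integers $c-1,c,c+1$ in $P$, where $0\le c\le2$. The move $z=c-m$ then sends $c-\lambda$ to $m$.

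The game tree of this strategy is finite, so every $\mu_ak$ is an integer when $k$ is large. Suppose we need $nk$ cues at every level of the position that follows a move. Choose an integer $j$ with $j\mu_a\ge n$ for all $a$, and start with $(n+2j)k$ cues at every current level. Present $2j$ disjoint situations, each having $\mu_ak$ cues at level $a$ for every $a\in P$. Each has at most $k$ cues and sum $V(S)=z$. The robot uses one of its actions at least $j$ times, and we take that action as the opponent's reply. Backward induction on the tree gives $N$.

*The service.* Erase whenever $k^2$ returned cues are waiting. Keep a shelf for each integer in $[-B,B]$. Cues that are not lent, waiting or shelved have known levels in a finite set $Z$ that does not depend on $d$. Take

$$d=L+k^2+(2B+1)k+2Nk|Z|.$$

When a requested shelf is empty, some $2Nk$ of these cues have equal level. Refresh them in $2N$ interactions. At least $Nk$ now share a level $\pm1$, and from them we produce $k$ cues for the shelf. The cost of $n$ loans, including erasing, is at most $(1+(3N+1)/k)n+O(1)$. □

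We write the level of a borrowed cue as $p_i+e_i$. The *count* $p_i$ is an integer known to the schedule. The *trace* $e_i$ is zero when the service lends the cue. Sums over a set $S$ are written $p(S)$ and $e(S)$.

Call $S$ *balanced* if $p(S)=0$. For a balanced situation, the human's action and the update (1) are

$$A=\operatorname{sign}e(S),\qquad p_i\leftarrow p_i+\lambda,\qquad e_i\leftarrow e_i-\gamma e(S)\quad(i\in S).\tag{3}$$

Thus the human responds only to traces, while the robot's action enters only the counts. Borrowing a new cue to balance each interaction would cost too much, so we reuse cues for this purpose.

*Lemma 4.2:* For positive integers $R,B_0$ there is an integer $K_0$ with the following property. Consider $D$ rounds, each presenting $R+1$ adaptively chosen sets $C$ of borrowed cues, with $|p(C)|\le B_0$ at the time of presentation. All these sets can be balanced by adding *ballast* cues, at the price of one extra balanced interaction per round on ballast alone. At most $3D+K_0$ ballast cues are borrowed, at levels in $[-K_0,K_0]$. Each is presented at most $K_0$ times, and no situation contains more than $K_0$ of them.

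*Proof:* Put $J=B_0+R$ and $W=4J(R+1)$. Keep a pool of $W(4W+1)$ cues borrowed at level $0$. Each round will select $W$ pool cues and present each at most twice. Replace a pool cue after it has served in $W$ rounds. There are then at most $D$ replacements, and all pool counts lie in $[-2W,2W]$.

At the start of a round, select $W$ pool cues with a common count $v$. Present half of them with a new cue of level $-vW/2$. This is balanced. Whatever the robot does, the selected cues now form two classes of size $2J(R+1)$ with consecutive counts $w$ and $w+1$. Borrow an *anchor* cue at level $-2Jw-J$.

When $C$ is to be presented, let $\delta$ be the change in the anchor's count so far, so that $|\delta|\le R$. Put $j=J-p(C)-\delta\in[0,2J]$. Add the anchor, $j$ unused cues of the upper class, and $2J-j$ unused cues of the lower class. The total count is

$$p(C)+(-2Jw-J+\delta)+2Jw+j=0.$$

Each round borrows two cues besides replacements, and all the remaining bounds depend only on $R$ and $B_0$. □

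We can now describe the schedule. Fix $R\ge5$, and put $Q=2^R$ and $D=k/2$. The schedule runs in stages. A stage starts in *configuration* $(y,\xi)$, where $y>0$ and $\xi\in[0,Q]^D$. This means that the cues on loan are $D$ *data cues* with traces $y\xi_1,\dots,y\xi_D$ and $D+1$ *references* with trace $-y$, and that all their counts are $\pm1$.

Set one reference aside as a spare. Divide the others into teams of $2Q$, and assign $2Q$ data cues to each team. Let $C_j(m)$ consist of data cue $j$ and the first $m$ references of its team. At the start of the stage, this set has trace $y(\xi_j-m)$.

---

**Algorithm 1** One stage of the schedule

1. Borrow a set $U$ of $4k/Q$ cues at level $0$, and one cue whose level cancels the spare's count. Present them with the spare. Let $\lambda$ be the robot's action.
2. Borrow $4k/Q$ cues at level $-\lambda$ and $D+1$ new references at level $0$. Present them with $U$.
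3. For $j=1,\dots,D$, run the following round, balanced by Lemma 4.2.
   - Set $b=0$.
   - For $i=R-1,\dots,0$, present $C_j(b+2^i)$. If the human's action is $1$, increase $b$ by $2^i$.
   - Borrow the new $j$-th data cue at level $0$ and present it with $C_j(b+2)$.
4. Return all cues except the new data cues and the new references.

---

Before ballast is added, a set in line 3 has at most $Q+3$ cues, each presented at most $2Q(R+1)$ times in the stage. So Lemma 4.2 applies with $B_0=(Q+3)(2Q(R+1)+1)$. The number $K=K_0+2Q(R+1)$ bounds both the size of every situation in line 3 and the number of times any cue appears there.

These constants depend only on $R$. We now choose $k\ge4K^3Q$, large enough for Lemma 4.1 with $B=K_0$. Line 2 presents $8k/Q+k/2+1\le k$ cues, and every other situation also satisfies $\gamma|S|\le1$. A stage borrows at most

$$5D+8k/Q+K_0+2\le6D$$

cues. We may therefore take $L=9D$, which fixes $d$.

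*Lemma 4.3:* Against every robot, a stage takes configuration $(y,\xi)$ to a configuration $(y',\xi')$ with $y'=4\gamma y/Q$. If two runs starting from $(y,\xi)$ and $(y,\tilde\xi)$ have the same history through the end of the stage, then

$$\|\xi'-\tilde\xi'\|_\infty\ge\frac Q8\,\|\xi-\tilde\xi\|_\infty.\tag{4}$$

*Proof:* Lines 1 and 2 are balanced. By (3), line 1 gives each cue of $U$ trace $\gamma y$. Line 2 then gives each new reference trace $-\gamma(4k/Q)\gamma y=-y'$. Each new reference and each new data cue is presented once, so its count is $\pm1$.

Consider the linear recursion (3) for the traces in line 3, giving trace zero to cues that have yet to be borrowed. Suppose all starting values have modulus at most $E$. As long as they stay at most $2E$, each changes in total by at most $2\gamma K^2E\le E$. By induction they do stay at most $2E$. Hence, for every presented set,

$$|e(S)-e_{\rm start}(S)|\le2\gamma K^3E\le E/(2Q).\tag{5}$$

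Take $E=Qy$. Ballast starts with trace zero, so the situation built from $C_j(m)$ has trace within $y/2$ of $y(\xi_j-m)$. The binary search therefore ends with $b-1/2\le\xi_j\le b+3/2$. If $S$ is the last situation of round $j$, the new data cue gets trace $-\gamma e(S)=y'\xi'_j$, where

$$\xi_j'=-\frac{Q}{4y}\,e(S)=\frac Q4\,(b+2-\xi_j+\zeta),\qquad|\zeta|\le\frac12.\tag{6}$$

Thus $\xi'_j\in[0,3Q/4]$, and the result is a configuration.

Two runs with the same history use the same situations, so the differences of their traces obey the same linear recursion. At the start of line 3 these differences vanish except on the data cues. Put $\Delta=\|\xi-\tilde\xi\|_\infty$ and apply (5) to the differences, with $E=y\Delta$. For an index $j$ attaining $\Delta$, the two values of $e(S)$ in (6) differ by at least $y\Delta/2$. This gives (4). □

By (4), each stage reveals nearly one bit about the initial state per interaction. A standard counting argument turns this into mismatches.

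*Theorem 4.4:* For every $\varepsilon\in(0,1/2)$ there are a number of cues $d$, a learning rate $\gamma$ and an adaptive schedule with the following property. For every $\delta>0$ there is a distribution of $V_0$, supported on a set of diameter at most $\delta$, such that every robot almost surely satisfies

$$\liminf_{T\to\infty}\frac{M_T}{T}\ \ge\ \frac12-\varepsilon.$$

The robot may depend on $\gamma$, the schedule and the distribution.

*Proof:* Take $R\ge7/\varepsilon^2$, choose $k$ and $d$ as above, and repeat Algorithm 1 forever. Draw $\xi$ uniformly from $[0,Q]^D$. Give data cue $j$ the initial weight $\gamma(1+y\xi_j)$, each reference the weight $\gamma(1-y)$, and every other cue the weight $0$. For small enough $y>0$, these states lie in $[-1,1]^d$ and form a set of diameter at most $\delta$. The schedule does not depend on $y$.

A stage uses $D(R+2)+2$ interactions of its own and at most $6D$ loans. By Lemma 4.1, the first $n$ stages take at most $(R+15)Dn+O(1)$ interactions.

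By Lemma 4.3, the vectors $\xi$ consistent with a history containing $n$ complete stages lie in a cube of side $Q(8/Q)^n$. They have probability at most $2^{-(R-3)Dn}$. So, with the seed fixed, every history of length $T$ has probability at most $C\,2^{-\rho T}$, where $C$ is a constant and

$$\rho=\frac{R-3}{R+15}.$$

The history is determined by its set of mismatch times. By Hoeffding's inequality, at most $2^Te^{-2\varepsilon^2T}$ subsets of $T$ times have size at most $(1/2-\varepsilon)T$. Therefore

$$\Pr\big[M_T\le(\tfrac12-\varepsilon)T\big]\le C\exp\!\Big(-\Big(2\varepsilon^2-\frac{18\ln2}{R+15}\Big)T\Big).$$

Since $18\ln2<14$ and $R\ge7/\varepsilon^2$, these probabilities are summable. The Borel-Cantelli lemma completes the proof. □

A robot that tosses a fair coin has $M_T/T\to1/2$ almost surely, for every human and every schedule. The constant $1/2$ in Theorem 4.4 therefore cannot be raised.

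## V. Conclusion

In the noise-free Rescorla-Wagner model without overshoot, permanent agreement can be guaranteed for two cues, and no learning algorithm can guarantee it for three. As the number of cues grows, the best long-run mismatch rate that a robot can guarantee over all learning rates, initial states and adaptive schedules tends to 1/2.

The construction behind the last statement uses exact cancellations, a learning rate that is a negative power of two, and a very large number of cues. We do not know whether a positive mismatch rate can be forced with three cues, or for typical learning rates.
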